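# On constraint qualifications for second-order optimality conditions that are preserved by Cartesian products

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint qualification that holds for two independent blocks of constraints is usually expected to hold when both blocks are imposed together. We show that this fails for the weakest constraint qualifications associated with the weak and the strong second-order optimality conditions. For each of the two conditions, we then determine the weakest constraint qualification preserved by Cartesian products among derivable constraint systems. This class contains all analytic systems and all $C^2$ systems with a local error bound. Within it, the new qualification holds exactly when the optimality condition is necessary, for every objective, on two copies of the system. For the strong condition, one may adjoin two nonnegative variables instead. The resulting qualification does not imply Abadie's, and complementarity constraints satisfy it under MPCC-LICQ. Under a local error bound, either one Lagrange multiplier suffices on every power of a system, or some objective on the $k$-th power requires at least $2^{\lfloor k/2\rfloor}$ multipliers.

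**Keywords:** Nonlinear optimization, constraint qualifications, second-order optimality conditions, complementarity constraints.

**Mathematics Subject Classification** 90C30 · 90C46 · 90C33

## 1 Introduction

We consider the optimization problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i=1,\dots,m,\qquad g_j(x)\le 0,\ j=1,\dots,p, \tag{1}$$

with twice continuously differentiable data on $\mathbb R^n$ and feasible set $\Omega$.

The weak and the strong second-order optimality conditions (WSOC and SSOC) ask for one Lagrange multiplier whose Lagrangian Hessian is nonnegative on the critical subspace or on the critical cone, respectively. Neither holds at local minimizers without a constraint qualification (CQ), and the Mangasarian–Fromovitz CQ (MFCQ) is not enough. Haeser and Ramos [13] studied the weakest possible assumptions, namely that WSOC, or SSOC, holds for every objective minimized at the given point.

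Constraints often come in independent blocks that are coupled only by the objective, so that $\Omega=\Omega_1\times\dots\times\Omega_k$. Linear independence, MFCQ and the constant rank CQ can be checked one block at a time. Is the same true of the weakest second-order CQs? If not, what is the weakest CQ for which it is true?

The first answer is negative (Example 2.1). We answer the second question for *derivable* systems, which include analytic systems and systems with a local error bound.

- For WSOC, the answer is a condition under which the multiplier can be chosen from the gradient of the objective alone. It holds if, and only if, WSOC is necessary on $\Omega\times\Omega$ (Theorem 3.1).
- For SSOC, the answer allows a nonconvex tangent cone, which must be a union of faces of the linearized cone. It holds if, and only if, SSOC is necessary on $\Omega\times\Omega$ or, equivalently, on $\Omega\times\mathbb R^2_+$ (Theorem 3.2).
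- Under a local error bound, the number of multipliers needed grows at least exponentially with the number of blocks violating these conditions (Theorem 3.3).

The sufficiency statements hold for all $C^2$ data. The necessity statements need some restriction, since among all $C^2$ systems no weakest product-preserved CQ exists (Example 3.2).

Known sufficient conditions fall mainly into two families. The first uses constant rank or feasible arcs [1, 2, 4] and goes back to McCormick [16]. Recent conditions of this kind are given in [3]. Our conditions are relaxations of this idea, and the main point of the paper is that they are also necessary. The second family rests on Yuan's lemma [21]. It includes the theorem of Baccari and Trad [6] and the results in which the rank may increase by one [3, 7, 15]. Example 2.1 shows that no product-preserved CQ contains this family.

In quadratic programming, exactness of semidefinite relaxations for all objectives is studied in [5]. Its preservation when problems are combined is studied in [14], where the objective is separable. We are not aware of earlier work on the product question for second-order CQs.

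Section 2 contains the definitions and basic tools. Section 3 presents the new CQs and the main results, and Section 4 concludes. Two longer proofs are given in the appendices.

**Notations:** We identify a symmetric matrix $A$ with its quadratic form, writing $Ad^2=\langle d,Ad\rangle$ and $A(d,e)=\langle d,Ae\rangle$. Inequalities between forms and functions are pointwise, and hold on the whole space unless a set is specified. The polar, convex hull and relative interior of a cone $K$ are $K^\circ$, $\operatorname{conv}K$ and $\operatorname{ri}K$. We set $t_+=\max\{t,0\}$.

## 2 Second-order Conditions for Products of Constraint Systems

A *system* is a list of $C^2$ constraints together with a feasible point. We denote it by its feasible set $\Omega$, although all notions depend on the constraint functions. We translate the point to the origin and discard inactive inequalities. The product $\Omega\times\Omega'$ imposes the two lists on separate variables, and primes mark the objects attached to $\Omega'$. The system $\mathbb R^r_+$ is given by $-y_i\le0$, $i=1,\dots,r$.

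Let $T$ be the Bouligand tangent cone to $\Omega$ at the origin. The linearized cone and the critical subspace are

$$L:=\{d:\langle\nabla h_i(0),d\rangle=0,\ \langle\nabla g_j(0),d\rangle\le0\ \text{ for all } i,j\},\qquad S:=L\cap(-L).$$

Write $c=(h,g)$. For $\nu\in\mathbb R^m\times\mathbb R^p_+$ and $w\in\mathbb R^n$, let

$$H_\nu:=\nabla^2\langle\nu,c\rangle(0),\qquad \Lambda(w):=\{\nu\in\mathbb R^m\times\mathbb R^p_+:\nabla\langle\nu,c\rangle(0)=w\},\qquad C(w):=L\cap w^\perp .$$

The polyhedron $\Lambda(w)$ is nonempty exactly when $w\in L^\circ$. The cones $C(w)$, $w\in L^\circ$, are the faces of $L$. For $\bar w:=\sum_j\nabla g_j(0)$ we have $C(\bar w)=S$.

Let $N_2$ be the set of pairs $(w,W)=(-\nabla f(0),-\nabla^2f(0))$, where $f$ ranges over the $C^2$ functions with a local minimum on $\Omega$ at the origin. For such an $f$, the multiplier set is $\Lambda(w)$, the critical cone is $C(w)$, and the Lagrangian Hessian is $H_\nu-W$.

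**Definition 2.1.** *Let $K(w):=S$ in the weak case and $K(w):=C(w)$ in the strong case. A system is weakly (strongly) qualified if, for every $(w,W)\in N_2$, there is $\nu\in\Lambda(w)$ with $H_\nu\ge W$ on $K(w)$.*

These are the weakest CQs for WSOC and SSOC. Statements that use $K(w)$, or the word "qualified" alone, apply to each of the two cases. Every factor of a qualified product is qualified, as one sees from objectives that depend on that factor only.

**Example 2.1.** Let $\Omega_0\subset\mathbb R^3$ be given by $2uv-y\le0$ and $-2uv-y\le 0$. MFCQ holds, and the rank of the gradients increases by at most one near the origin.

Under MFCQ, SSOC holds at a local minimizer if the multiplier is unique [9]. It also holds if the multiplier set is a segment and the critical cone is a subspace or the sum of a subspace and a ray [6]. One of these cases always occurs for $\Omega_0$ and for $\Omega_0\times\mathbb R_+$, so both systems are strongly qualified.

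On $\Omega_0\times\Omega_0$, take $f=y_1+y_2+Q$, where

$$Q=u_1^2+v_1^2+u_2^2+v_2^2+2(u_1u_2+u_1v_2+v_1u_2-v_1v_2).$$

Feasible points satisfy $f\ge(|u_1|+|v_1|-|u_2|-|v_2|)^2$, so the origin is a minimizer. At any multiplier, the Lagrangian is $Q+2t_1u_1v_1+2t_2u_2v_2$ with $|t_i|\le1$. Its values at $(u_1,v_1,u_2,v_2)=(1,0,-1,-1)$ and $(0,1,-1,1)$ add up to $-2$. Hence $\Omega_0^2$ is not even weakly qualified. The mechanism is the four-cycle obstruction to positive semidefinite matrix completion [11].

**Remark 2.1.** We work with Definition 2.1 rather than with the inclusion $N_2\subseteq L_{2,W}^\circ$ of [13, Theorem 3.1], because a polar cone is closed and the set of pairs satisfying WSOC need not be. For the constraint $y^2-|x|^3\le0$, both sides of that inclusion equal $\{0\}\times\{W:W_{11}\le0\}$, yet WSOC fails for $f=|x|^{5/2}-xy$.

### 2.1 Preliminaries and Basic Results

For $w\in L^\circ$, define

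$$\sigma_w(d):=\sup_{\nu\in\Lambda(w)}H_\nu d^2,\qquad \psi_w(d):=\liminf_{t\downarrow0,\ d'\to d,\ td'\in\Omega}\frac{-2\langle w,d'\rangle}{t},$$

and let $D:=\{d\in L:H_\nu d^2\le0\text{ for all }\nu\in\Lambda(0)\}$, a closed cone. The function $\psi_w$ is the second subderivative of the indicator function of $\Omega$. It is lower semicontinuous and positively homogeneous of degree two [19, Proposition 13.5].

We use two facts about polyhedra. First, $\Lambda(w)=\operatorname{conv}V(w)+\Lambda(0)$ for some finite set $V(w)$. Therefore

$$\sigma_w=\max_{\nu\in V(w)}H_\nu\ \text{ on } D,\qquad \sigma_w=+\infty\ \text{ on } L\setminus D. \tag{2}$$

Second, finitely many linear inequalities that can be satisfied on a polyhedron with arbitrarily small error can be satisfied exactly. We call this *polyhedral closedness*.

**Lemma 2.1.** *Let $w\in L^\circ$.*

*(a) We have $\psi_w\ge\sigma_w$ and $\psi_w(0)=0$, while $\psi_w=+\infty$ outside $T\cap C(w)$. Moreover, $\psi_0=0$ on $T$, and $T\subseteq D$.*

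*(b) $(w,W)\in N_2$ if, and only if, $W\le\psi_w$.*

*(c) For a product and $w'\in (L')^\circ$, we have $\psi_{(w,w')}(d,d')\ge\psi_w(d)+\psi'_{w'}(d')$.*

*Proof.* For $\nu\in\Lambda(w)$, Taylor's formula gives, as $t\downarrow0$ and $d'\to d$,

$$-2\langle w,d'\rangle/t=H_\nu d^2-2\langle\nu,c(td')\rangle/t^2+o(1). \tag{3}$$

Since $\langle\nu,c\rangle\le0$ on $\Omega$, we obtain $\psi_w\ge\sigma_w$. The stated values of $\psi_w$ and item (c) follow from the definition. The inclusion $T\subseteq D$ follows from $\sigma_0\le\psi_0$.

By a result of [12], restated in [13, Theorem 2.1], $(w,W)\in N_2$ if, and only if,

$$\limsup_{x\in\Omega,\ x\to0}\frac{\langle w,x\rangle+\frac12Wx^2}{\|x\|^2}\le0 .$$

By compactness of the unit sphere, this is equivalent to $W\le\psi_w$. □

The next lemma is a version of the Finsler–Debreu penalization argument [10].

**Lemma 2.2.** *Let $w\in L^\circ$, and let $P$ and $W_0$ be quadratic forms. Assume that $P\ge0$ wherever $\psi_w$ is finite, and that $W_0\le\psi_w$ on $\{P=0\}$. For every $\varepsilon>0$ there is $\tau$ such that $(w,W_0-\varepsilon I-\tau P)\in N_2$. In particular, if the system is qualified, some $\nu\in\Lambda(w)$ satisfies $H_\nu\ge W_0-\varepsilon I$ on $K(w)\cap\{P=0\}$.*

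*Proof.* Otherwise there are unit vectors $d_k$ with $\psi_w(d_k)<W_0d_k^2-\varepsilon-kPd_k^2$. Then $Pd_k^2\ge0$. Since $\psi_w$ is bounded below on the sphere, $Pd_k^2\to0$. A cluster point $d$ satisfies $Pd^2=0$ and $\psi_w(d)\le W_0d^2-\varepsilon$, a contradiction. □

When $W_0$ is given only on a subspace, we extend it arbitrarily and take $P$ to be the squared distance to that subspace.

**Definition 2.2.** *A multiplier $\nu\in\Lambda(w)$ is tight along $d$ if there are points $x(t)\in\Omega$, defined for all small $t>0$, with*

$$x(t)=td+o(t),\qquad\langle\nu,c(x(t))\rangle=o(t^2). \tag{4}$$

*The system is derivable if, for all $w\in L^\circ$, $\nu\in\Lambda(w)$ and $d$, the equality $\psi_w(d)=H_\nu d^2$ implies that $\nu$ is tight along $d$.*

By (3), this equality says exactly that (4) holds along some sequence $t_k\downarrow0$. Thus tightness always implies the equality, and derivability only asks that the sequence can be replaced by all small $t$. By Lemma 2.1(a) and (c), products of derivable systems are derivable.

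A *local error bound* holds if $\operatorname{dist}(x,\Omega)\le\gamma(\|h(x)\|+\|g(x)_+\|)$ near the origin, for some $\gamma$. This property follows from MFCQ [9] and is preserved by products. The error bound part of the next lemma is known (see [17]); we include its short proof.

**Lemma 2.3.** *Real analytic systems are derivable. Systems with a local error bound are derivable, and they satisfy $T=D=L$ and $\psi_w=\sigma_w$ on $C(w)$ for every $w\in L^\circ$.*

*Proof.* In the analytic case, suppose that (4) holds along a sequence. Then $(0,d,0)$ lies in the closure of the semianalytic set

$$\{(t,e,\eta):t>0,\ te\in\Omega,\ \langle\nu,c(te)\rangle=\eta t^2\}.$$

The curve selection lemma [8] provides a continuous curve in this set that converges to $(0,d,0)$. Its first coordinate takes all small positive values, which gives (4).

Now assume an error bound. For $d\in L$, the constraint violation at $td$ is $o(t)$, so $T=D=L$. Let $d\in C(w)$. Every multiplier in $\Lambda(w)$ vanishes on the inequalities with $\langle\nabla g_j(0),d\rangle<0$. Since $\sigma_w(d)$ is finite, linear programming duality yields $z$ with $-\langle w,z\rangle=\sigma_w(d)$ and

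$$\langle\nabla h_i(0),z\rangle+\nabla^2h_i(0)d^2=0,\qquad \langle\nabla g_j(0),z\rangle+\nabla^2g_j(0)d^2\le0,$$

for all $i$ and all $j$ with $\langle\nabla g_j(0),d\rangle=0$. The violation at $td+t^2z/2$ is $o(t^2)$, so there are feasible points $x(t)=td+t^2z/2+o(t^2)$. By (3), every multiplier attaining $\sigma_w(d)$ is tight along $d$. This proves both $\psi_w(d)=\sigma_w(d)$ and derivability. □

## 3 Constraint Qualifications Preserved by Products

We first describe three ways in which a product can fail to be qualified. We say that a system has a *kink* if there is $w\in L^\circ$ such that $K(w)\subseteq D$ and no $\nu\in\Lambda(w)$ satisfies $H_\nu=\sigma_w$ on all of $K(w)$. The following lemma, proved in Appendix A, shows that any two kinks reproduce Example 2.1.

**Lemma 3.1.** *Let $\Omega$ and $\Omega'$ have kinks, and let $\eta>0$. For the system $\Omega\times\Omega'$ there are $(w,W)\in N_2$, with $w\in L^\circ$, and $z_+,z_-\in K(w)$ such that every $\nu\in\Lambda(w)$ satisfies*

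$$(H_\nu-W)z_\pm^2\le\eta,\qquad (H_\nu-W)z_+^2+(H_\nu-W)z_-^2\le-1. \tag{5}$$

*In particular, $\Omega\times\Omega'$ is not qualified.*

The other two obstructions are needed when $T\ne L$.

**Lemma 3.2.** *Let $a,b\in D\cap K(0)$ be linearly independent, with $a-b\in K(0)$. If $ua+vb\notin T$ whenever $uv>0$, then $\Omega^2$ is not qualified.*

*Proof.* On the plane of points $(ua+vb,\ (u+v)a+(u-v)b)$, define $W_0=u^2+uv$. If such a point lies in $T\times T$, then $uv\le0$ and $|u|\le|v|$, so $W_0\le0$. Hence $W_0\le\psi_{(0,0)}$ on the plane.

Suppose that $\Omega^2$ is qualified. Apply Lemma 2.2 with small $\varepsilon$, and add the inequalities at $(u,v)=(1,0)$ and $(0,1)$. We obtain $\nu,\nu'\in\Lambda(0)$ with

$$H_\nu a^2+H_\nu b^2+2H_{\nu'}a^2+2H_{\nu'}b^2>0 .$$

This contradicts $a,b\in D$. □

**Lemma 3.3.** *Let $\Omega\times\Omega'$ be qualified.*

*(a) Let $w\in L^\circ$ and $e\in D'\cap K'(0)$. Let $\beta,\ell$ be linear forms with $\ell(e)>0$ and $\beta(x)\ell(y)\le0$ for all $x\in T\cap C(w)$ and $y\in T'$. Then $\beta\le0$ on $K(w)$.*

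*(b) In the strong case, if $T'\not\subseteq S'$, then $\operatorname{conv}T=L$.*

*Proof.* (a) Fix $\bar\nu\in\Lambda(w)$. By Lemma 2.1, the form $H_{\bar\nu}x^2+\beta(x)\ell(y)$ is a minorant of $\psi_{(w,0)}$. Hence there are $\nu\in\Lambda(w)$ and $\nu'\in\Lambda'(0)$ such that, for $d\in K(w)$ and $s>0$,

$$s\beta(d)\ell(e)\le(H_\nu-H_{\bar\nu})d^2+s^2H'_{\nu'}e^2\le(H_\nu-H_{\bar\nu})d^2 .$$

Let $s\to\infty$.

(b) Take $e\in T'\setminus S'$ and $\ell=-\langle\bar w',\cdot\rangle$, and let $F$ be a face of $L$. By (a), every linear form that is nonpositive on $T\cap F$ is nonpositive on $F$. Thus $\operatorname{conv}(T\cap F)$ is dense in $F$, and so it contains $\operatorname{ri}F$. These relative interiors cover $L$. □

**Lemma 3.4.** *Let $\Omega$ be derivable, with $K(0)\subseteq D$ and $\Omega^2$ qualified. For every $w\in L^\circ$, some $\nu\in\Lambda(w)$ is tight along all $d\in K(w)$.*

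*Proof.* By Lemma 3.1 there is no kink, so some $\nu\in\Lambda(w)$ satisfies $H_\nu=\sigma_w$ on $K(w)$. By derivability, it remains to show that $\psi_w=\sigma_w$ on $K(w)$.

Suppose that $\psi_w(d)>\sigma_w(d)$ with $d\in K(w)$. Let $z=(d,-d)$ if $d\in S$, and $z=(d,d)$ otherwise, in which case $-d\notin L$. Then $z\in K(w)\times K(w)$, and Lemma 2.1 gives $\psi_{(w,w)}(\pm z)>2\sigma_w(d)$. Applying Lemma 2.2 on the line $\mathbb Rz$, we obtain $\nu_1,\nu_2\in\Lambda(w)$ with $H_{\nu_1}d^2+H_{\nu_2}d^2>2\sigma_w(d)$. This is impossible. □

### 3.1 A New Constraint Qualification for WSOC

**Definition 3.1.** *The weak tight multiplier condition (WTM) holds if:*

- *(W1) every $(w,W)\in N_2$ has $w\in L^\circ$, that is, the KKT conditions hold for every $C^2$ objective locally minimized at the origin;*
- *(W2) for every $w\in L^\circ$, some $\nu\in\Lambda(w)$ is tight along all $d\in S$.*

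Any first-order CQ implies (W1). If the family of all active gradients has locally constant rank, every $d\in S$ is tangent to an arc on which $c=0$ [13, Lemma 2.1], and (W2) follows. In particular, MFCQ together with this weak constant rank condition [4] implies WTM.

**Theorem 3.1.** *WTM is preserved by products and implies weak qualification. For a derivable system $\Omega$, the following are equivalent:*

*(a) $\Omega$ satisfies WTM;*

*(b) $\Omega^k$ is weakly qualified for every $k$;*

*(c) $\Omega^2$ is weakly qualified.*

*Proof.* Assume WTM and let $(w,W)\in N_2$. The multiplier in (W2) satisfies $W\le\psi_w=H_\nu$ on $S$, which is WSOC. For a product, (W1) follows by restricting the objective to each factor, and (W2) follows by pairing the points in (4). This proves the first assertion and (a)⇒(b)⇒(c).

Assume (c). Then $\Omega$ is weakly qualified, so (W1) holds. By Lemma 3.4, it suffices to prove that $S\subseteq D$.

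The set $D\cap S$ is a closed symmetric cone. If it is not a subspace, it meets some plane of $S$ in at least two lines without containing that plane. Let $a,b$ generate the boundary rays of a component of its complement in the plane. Since $T\subseteq D$, Lemma 3.2 applies and contradicts (c). Thus $D\cap S$ is a subspace.

Suppose that a nonzero $b\in S$ is orthogonal to $D\cap S$. If there is a nonzero $e\in D\cap S$, apply Lemma 3.3(a) with $\Omega'=\Omega$, $w=\bar w$, $\beta=\langle b,\cdot\rangle$ and $\ell=\langle e,\cdot\rangle$. The form $\beta$ vanishes on $T\cap C(\bar w)\subseteq D\cap S$, so we obtain $\beta(b)\le0$, which is false.

If instead $D\cap S=\{0\}$, then $\langle\bar w,\cdot\rangle<0$ on $T\setminus\{0\}$. The same holds for $\bar w+\varepsilon b$ with small $\varepsilon>0$, so the origin locally minimizes $-\langle\bar w+\varepsilon b,x\rangle$ on $\Omega$. By (W1), $\bar w+\varepsilon b\in L^\circ\subseteq S^\perp$, which is again false. Hence $S\subseteq D$. □

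The multiplier in (W2) depends only on $\nabla f(0)$. So, for a derivable system, if WSOC is necessary on two copies, the multiplier can be selected without knowing the Hessian of the objective.

### 3.2 A New Constraint Qualification for SSOC

One might expect the strong analogue of WTM to require tightness along all of $C(w)$. That would force Abadie's CQ, $T=L$, and it turns out to be too much.

**Definition 3.2.** *The strong tight multiplier condition (STM) holds if:*

- *(S1) $\operatorname{conv}T=L$, and there is $\nu_0\in\Lambda(0)$ with $H_{\nu_0}\ge0$ on $L$ and $T=\{d\in L:H_{\nu_0}d^2=0\}$;*
- *(S2) for every $w\in L^\circ$, some $\nu\in\Lambda(w)$ is tight along all $d\in T\cap C(w)$.*

Abadie's CQ is (S1) with $\nu_0=0$. In general, (S1) gives the tangent cone a structure like that of the clique complex of a graph.

**Proposition 3.1.** *Under (S1), $H_{\nu_0}(a,b)\ge0$ for all $a,b\in L$. The cone $T$ is a union of faces of $L$, and a sum of elements of $T$ belongs to $T$ if, and only if, all their pairwise sums do.*

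*Proof.* For $a,b\in T$ we have $2H_{\nu_0}(a,b)=H_{\nu_0}(a+b)^2\ge0$. This extends to $L=\operatorname{conv}T$ by bilinearity. Consequently, for $a_1,\dots,a_k\in L$, the sum $\sum a_i$ belongs to $T$ exactly when $H_{\nu_0}(a_i,a_j)=0$ for all $i,j$. This gives the last assertion. It also shows that $a,b\in L$ and $a+b\in T$ imply $a,b\in T$. Hence $T$ contains the smallest face of $L$ through each of its points. □

We say that $\Omega'$ has a *corner* if there are $e_1,e_2\in T'$ and linear forms $\ell_1,\ell_2$, nonnegative on $L'$, with $\ell_i(e_j)=\delta_{ij}$. For instance, $\mathbb R^2_+$ has a corner. The next lemma is the main step in the strong case: two such directions force one multiplier to serve any finite number of critical directions. Its proof is in Appendix B.

**Lemma 3.5.** *Let $\Omega'$ have a corner, and let $\Omega\times\Omega'$ be strongly qualified. Let $w\in L^\circ$ and $d_1,\dots,d_r\in C(w)$, and let $\alpha_i\le\psi_w(d_i)$ be real numbers. Then some $\nu\in\Lambda(w)$ satisfies $H_\nu d_i^2\ge\alpha_i$ for all $i$.*

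**Theorem 3.2.** *STM is preserved by products and implies strong qualification. For a derivable system $\Omega$, the following are equivalent:*

*(a) $\Omega$ satisfies STM;*

*(b) $\Omega^k$ is strongly qualified for every $k$;*

*(c) $\Omega^2$ is strongly qualified;*

*(d) $\Omega\times\mathbb R^2_+$ is strongly qualified.*

*Proof.* Let $\Omega$ and $\Omega'$ satisfy STM. By (S2) with $w=0$ and $w'=0$, the tangent cone of the product is $T\times T'$. Pairing the multipliers and the points in (4) then gives STM for the product.

Assume STM and let $(w,W)\in N_2$. Then $w\in T^\circ=L^\circ$. With $\nu$ as in (S2), the form $Q:=H_\nu-W$ is nonnegative on $T\cap C(w)$. We show that $\nu+\tau\nu_0$ satisfies SSOC for large $\tau$, using the shifting argument of Motzkin and Straus [18].

The face $C(w)$ of $\operatorname{conv}T$ has finitely many generators $a_1,\dots,a_k\in T$. Call the pair $i,j$ *incompatible* if $H_{\nu_0}(a_i,a_j)>0$. Choose $\tau\ge0$ so large that every incompatible pair satisfies

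$$(Q+\tau H_{\nu_0})(a_i-a_j)^2=Q(a_i-a_j)^2-2\tau H_{\nu_0}(a_i,a_j)<0 .$$

Let $\xi$ minimize $(Q+\tau H_{\nu_0})(\sum\xi_ia_i)^2$ over the unit simplex. This function is strictly concave along any line that shifts weight within an incompatible pair. Hence the support of $\xi$ contains no such pair. By Proposition 3.1, $d=\sum\xi_ia_i$ lies in $T\cap C(w)$, and the minimum value is $Qd^2\ge0$. Thus $Q+\tau H_{\nu_0}\ge0$ on $C(w)$.

Since $\mathbb R^2_+$ satisfies STM, we have proved that (a) implies (b), (c) and (d). Clearly (b) implies (c).

*A corner forces STM.* Suppose that $\Omega'$ has a corner and $\Omega\times\Omega'$ is strongly qualified. Let $w\in L^\circ$ and $d\in T\cap C(w)$. Lemma 3.5 with $r=1$ and (2) give $\psi_w(d)=\sigma_w(d)<\infty$. The multipliers attaining this value form a face of $\Lambda(w)$. By Lemma 3.5, any finitely many of these faces intersect. A polyhedron has finitely many faces, so all of them have a common point. Derivability now gives (S2).

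By Lemma 3.3(b), $L$ has finitely many generators $a_1,\dots,a_k\in T$. Consider the polyhedral cone

$$R:=\{\nu\in\Lambda(0):H_\nu(a_i,a_j)\ge0\text{ for all }i,j\}.$$

For $\nu\in R$, the form $H_\nu$ is nonnegative on $L$, and it vanishes on $T\subseteq D$.

Let $b\in L\setminus T$, so that $\psi_0(b)=+\infty$. Apply Lemma 3.5 with $w=0$, prescribing the lower bound $1$ at $b$ and the lower bound $0$ at all $a_i$ and $a_i+a_j$. The resulting $\nu$ satisfies $H_\nu a_i^2=0$, because $a_i\in D$. Hence $\nu\in R$ and $H_\nu b^2>0$. It follows that the sum $\nu_0$ of a finite set of generators of $R$ satisfies (S1). In particular, (d) implies (a).

*Proof that (c) implies (a).* By Theorem 3.1, WTM holds, so $S\subseteq T$. If $L=S$, this already gives STM with $\nu_0=0$.

Let $L\ne S$. We claim that $T\ne S$. If $T=S=\{0\}$, the origin is isolated in $\Omega$, and (W1) gives $L=\{0\}$. If $T=S$ contains some $e\neq0$, apply Lemma 3.3(a) with $w=0$, $\beta=-\langle\bar w,\cdot\rangle$ and $\ell=\langle e,\cdot\rangle$. It gives $L\subseteq\bar w^\perp$, that is, $L=S$. Both cases are contradictory. The claim follows, and Lemma 3.3(b) yields $\operatorname{conv}T=L$.

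Suppose that $\dim L\ge\dim S+2$. Choose distinct faces $F_1,F_2$ of $L$ of dimension $\dim S+1$. Each $F_i$ contains some $e_i\in T\setminus S$. Suitably scaled nonnegative linear forms on $L$ that expose $F_2$ and $F_1$ show that $\Omega$ has a corner. The previous step applies with $\Omega'=\Omega$.

Finally, suppose that $L=S+\mathbb R_+e$, with $e\in T\setminus S$. Any $d\in L\setminus D$ lies on a segment joining a positive multiple of $e$ to a nonzero point of $S$, and both endpoints are in $D$. Take the maximal open subsegment that contains $d$ and avoids $D$. Call its endpoints $a$ and $b$, with $a$ on the side of $e$. Then $a-b\in L$. Moreover, $ua+vb$ is outside $D$ if $u,v>0$, and outside $L$ if $u,v<0$. Lemma 3.2 contradicts (c). Hence $D=L$, and Lemma 3.4 gives tightness along all of $C(w)$. Taking $w=0$ shows that $T=L$, so STM holds. □

The two variables in (d) cannot be replaced by one, by Example 2.1. Theorems 3.1 and 3.2 now answer the question in the introduction.

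**Corollary 3.1.** *Among derivable systems, WTM is the weakest CQ for WSOC that is preserved by products, and STM is the weakest such CQ for SSOC.*

| | WSOC | SSOC |
|---|---|---|
| Weakest product-preserved CQ | WTM | STM |
| Equivalent test | $\Omega^2$ qualified | $\Omega^2$, or $\Omega\times\mathbb R^2_+$, qualified |
| Multiplier | $\nu$, depending only on $\nabla f(0)$ | $\nu+\tau\nu_0$, where only $\tau$ depends on $\nabla^2f(0)$ |

Table 1: The new constraint qualifications, for derivable systems.

We now compare STM with the literature. The reformulated McCormick condition [3, Definition 2.1] provides, for each $d\in L$, a feasible arc tangent to $d$ on which all constraints whose gradients are orthogonal to $d$ vanish. It therefore implies STM, with $\nu_0=0$ and every multiplier tight along all its critical directions. Hence so do the relaxed constant rank CQ and the Strong C-CRSC condition, both of which imply it [3]. These implications are strict, even under MFCQ.

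**Example 3.1.** Consider $\pm x_1-x_3\le0$ and $\pm x_2-x_3+x_4^2\le0$, with multipliers $\nu_1,\dots,\nu_4$ in this order. MFCQ holds, and $H_\nu d^2=2(\nu_3+\nu_4)d_4^2$. By Lemma 2.3, a maximizer of $\nu_3+\nu_4$ over $\Lambda(w)$ is tight along all of $C(w)$, so STM and WTM hold. The origin minimizes $f=x_3-x_4^2$, and the multiplier $(\frac12,\frac12,0,0)$ violates WSOC. Thus no condition that guarantees WSOC for every multiplier holds here.

STM also covers systems that violate Abadie's CQ. Add to (1) the complementarity constraints

$$u_i(x)\ge0,\qquad v_i(x)\ge0,\qquad u_i(x)v_i(x)\le0, \tag{6}$$

with $C^2$ functions $u_i,v_i$. MPCC-LICQ means that the gradients of those functions among $h_i,g_j,u_i,v_i$ that vanish at the point are linearly independent.

**Corollary 3.2.** *Under MPCC-LICQ, the constraints (1) and (6), viewed as an ordinary system, satisfy STM. In particular, SSOC holds at every local minimizer that satisfies MPCC-LICQ.*

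*Proof.* Let $\nu_0$ equal one on the constraints $u_iv_i\le0$ with $u_i(0)=v_i(0)=0$, and zero elsewhere. Then $\nu_0\in\Lambda(0)$. Summing over these indices,

$$H_{\nu_0}d^2=2\sum_i\langle\nabla u_i(0),d\rangle\langle\nabla v_i(0),d\rangle ,$$

which is nonnegative on $L$ and vanishes on $T\subseteq D$.

Let $d\in L$ with $H_{\nu_0}d^2=0$. The implicit function theorem gives an arc $x(t)=td+o(t)$ on which each function $\phi$ occurring in MPCC-LICQ equals $t\langle\nabla\phi(0),d\rangle$. This arc is feasible, and all products $u_iv_i$ vanish on it. Thus $d\in T$, and if $d\in C(w)$, every $\nu\in\Lambda(w)$ is tight along $d$.

Finally, by linear independence, every $d\in L$ is a sum of two elements of $L$, one annihilating the first factors in the sum above and the other annihilating the second. Hence $\operatorname{conv}T=L$. □

The usual second-order necessary condition for (6) concerns only the directions in $T\cap C(w)$; see [20]. Corollary 3.2 extends it to the whole convex cone $C(w)$, with a finite multiplier and without assuming strict positivity. By contrast, the switching constraint $uv=0$ in $\mathbb R^2$ has $S\not\subseteq T$, so its square is not weakly qualified, by Theorem 3.1.

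Derivability cannot be omitted from Corollary 3.1.

**Example 3.2.** Let $I_k=[(k!)^{-2},\,k(k!)^{-2}]$. Let $\Omega_{\rm e}\subset\mathbb R$ consist of $0$ and the points $x$ with $|x|\in I_k$ for some even $k\ge2$. Define $\Omega_{\rm o}$ in the same way with odd $k$. Each set is closed, so it is the zero set of a $C^\infty$ function. By Rolle's theorem, the first two derivatives of this function vanish at the origin.

The tangent cone of any power of $\Omega_{\rm e}$, or of $\Omega_{\rm o}$, is the whole space. Hence these powers are strongly qualified, and they form two classes closed under products. On $\Omega_{\rm e}\times\Omega_{\rm o}$, however, the ratio of the smaller to the larger of $|x|,|y|$ tends to zero at the origin. So the origin locally minimizes $x^2+y^2-3xy$, and WSOC fails. No product-preserved CQ contains both classes.

### 3.3 The Number of Multipliers

When one multiplier is not enough, one may hope that a few are. Let $\kappa(\Omega)$ be the least $r$ such that, for every $(w,W)\in N_2$, there are $\nu_1,\dots,\nu_r\in\Lambda(w)$ with $\max_iH_{\nu_i}\ge W$ on $K(w)$. A system is qualified exactly when $\kappa=1$, and adjoining a factor cannot decrease $\kappa$.

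**Theorem 3.3.** *Let $\Omega_1,\dots,\Omega_k$ satisfy a local error bound.*

*(a) $\Omega_i$ satisfies WTM (in the strong case, STM) if, and only if, it has no kink.*

*(b) If $r$ of the factors have kinks, then $\kappa(\Omega_1\times\dots\times\Omega_k)\ge2^{\lfloor r/2\rfloor}$.*

*(c) The product is weakly qualified if, and only if, every factor is weakly qualified and at most one factor violates WTM.*

*In particular, under a local error bound, either $\kappa(\Omega^k)=1$ for all $k$, or $\kappa(\Omega^k)\ge2^{\lfloor k/2\rfloor}$ for all $k$.*

*Proof.* (a) By Lemma 2.3, $T=D=L$, so (W1) and (S1) hold. By the same lemma, $\nu\in\Lambda(w)$ is tight along $d\in C(w)$ exactly when it attains $\sigma_w(d)$.

(b) We may assume that $q:=\lfloor r/2\rfloor\ge1$. Form $q$ disjoint pairs of factors with kinks, and discard the other factors. Apply Lemma 3.1 to each pair with $\eta=1/(2q)$. By Lemma 2.1, the direct sum $(w,W)$ of the resulting data belongs to $N_2$.

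Choosing $z_+$ or $z_-$ in each pair gives $2^q$ directions in $K(w)$. For two different choices $z,z'$ and any $\nu\in\Lambda(w)$, the inequalities (5) give

$$(H_\nu-W)z^2+(H_\nu-W)(z')^2\le-1+2(q-1)\eta<0 .$$

Thus no multiplier serves two of these directions.

(c) Necessity follows from (a) and (b). For sufficiency, Theorem 3.1 reduces the claim to two factors with error bounds, where $\Omega$ satisfies WTM and $\Omega'$ is weakly qualified. Let $((w,w'),W)\in N_2$, and take $\nu\in\Lambda(w)$ from (W2). Lemma 2.3, applied to the product, gives

$$\widetilde W(y):=\sup_{x\in S}\big\{\langle(x,y),W(x,y)\rangle-H_\nu x^2\big\}\le\sigma'_{w'}(y)<\infty,\qquad y\in S'.$$

Being finite, $\widetilde W$ is a quadratic form on $S'$, namely a generalized Schur complement. By Lemma 2.2, for each $\varepsilon>0$ there is $\nu'_\varepsilon\in\Lambda'(w')$ with $H'_{\nu'_\varepsilon}\ge\widetilde W-\varepsilon I$ on $S'$. Since $S'\subseteq D'$, we may take $\nu'_\varepsilon$ in the compact set $\operatorname{conv}V'(w')$. For a cluster point $\nu'$ as $\varepsilon\downarrow0$, the multiplier $(\nu,\nu')$ satisfies WSOC. □

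Under an error bound, item (a) expresses the new CQs through gradients and Hessians alone. For each $w\in L^\circ$, the linear program $\max\{H_\nu d^2:\nu\in\Lambda(w)\}$ must have a solution that does not depend on $d\in K(w)$.

## 4 Conclusions

The weakest CQs for WSOC and SSOC cannot be checked one block at a time. For derivable systems, we identified the weakest CQs that can, and we showed that two copies of a system decide the matter for all its powers. In the weak case, preservation by products forces a multiplier that is independent of the Hessian of the objective. In the strong case, it leaves one further freedom, a large multiple of a fixed multiplier in $\Lambda(0)$. This is the freedom used by complementarity constraints.

The exponential lower bound is proved only under a local error bound, and we have not determined the exact growth rate of $\kappa(\Omega^k)$. Our arguments also rely on polyhedral multiplier sets, so they do not cover nonpolyhedral conic constraints.

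## A Proof of Lemma 3.1

We first work with $\Omega$. Let $w$ be as in the definition of a kink, and put $K=K(w)$. By (2), $\sigma_w$ is a maximum of finitely many forms $H_\nu$ on $K$. Keep one form for each distinct restriction to $\operatorname{span}K$.

The points of $\operatorname{ri}K$ at which these forms take pairwise distinct values are dense in $K$. They cannot all have the same maximizer, since that form would then equal $\sigma_w$ on $K$. Choose two such points $x_0,x_1$ with different maximizers. On the segment $[x_0,x_1]$, the forms are distinct polynomials of degree at most two. Hence there is an interior point $a$ at which the maximizer changes from a form $H_-$ to a different form $H_+$.

Set $G=(H_++H_-)/2$ and $M=(H_+-H_-)/2$. Along the segment, $M$ changes sign at $a$, so this zero is simple. Thus $Ma^2=0$ and $M(a,x_1-x_0)>0$.

Since $a\in\operatorname{ri}K$, we have $x_1-x_0+\gamma a\in K$ for large $\gamma$. Let $e$ be the positive multiple of this vector with $M(a,e)=1$. The vectors $a,e$ are linearly independent. For small $s>0$, the points $a\pm se$ are positive multiples of points of the segment near $a$. Therefore

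$$a,\ e,\ a\pm se\in K,\qquad \sigma_w=G+|M|\ \text{ at } a \text{ and } a\pm se,\qquad \psi_w\ge G+|M|. \tag{7}$$

Choose $w',a',e',G',M'$ in the same way for $\Omega'$, and consider the plane parametrized by

$$\iota(u,v)=\big(ua+sve,\ (u+v)a'+s(u-v)e'\big).$$

On its two components, $M$ and $M'$ take the values $2suv+s^2v^2Me^2$ and $2s(u^2-v^2)+s^2(u-v)^2M'(e')^2$. We also have

$$|uv|+|u^2-v^2|\ge\max\{u^2,v^2\}\ge(u^2+v^2)/2 .$$

By (7) and Lemma 2.1(c), there is a constant $\gamma_1$, independent of $s$, such that the form

$$W_0\,\iota(u,v)^2:=(G\oplus G')\,\iota(u,v)^2+(s-\gamma_1s^2)(u^2+v^2)$$

is a minorant of $\psi_{(w,w')}$ on the plane. Lemma 2.2 with $\varepsilon=s^2$ gives $((w,w'),W)\in N_2$ with $W=W_0-s^2I$ on the plane.

The directions

$$z_+=\iota(1,1)=(a+se,\,2a'),\qquad z_-=\iota(1,-1)=(a-se,\,2se')$$

belong to $K(w)\times K'(w')$, and $Wz_\pm^2=(G\oplus G')z_\pm^2+2s+O(s^2)$. By (7) and the finiteness of $\sigma_w(e)$ and $\sigma'_{w'}(e')$, the following bounds hold uniformly in $\nu\in\Lambda(w)$ and $\nu'\in\Lambda'(w')$:

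$$\begin{aligned}
&(H_\nu-G)(a\pm se)^2\le2s+O(s^2),\\
&\textstyle\sum_\pm(H_\nu-G)(a\pm se)^2=2(H_\nu-G)a^2+2s^2(H_\nu-G)e^2\le O(s^2),\\
&(H'_{\nu'}-G')(2a')^2\le0,\qquad (H'_{\nu'}-G')(2se')^2\le O(s^2).
\end{aligned}$$

Thus each of the two numbers $(H_\nu\oplus H'_{\nu'}-W)z_\pm^2$ is at most $O(s^2)$, and their sum is at most $-4s+O(s^2)$. Dividing $z_\pm$ by $\sqrt s$ and taking $s$ small gives (5). □

## B Proof of Lemma 3.5

Write $C=C(w)$. We call a function of the form $\theta(x)=Wx^2+\ell(x)_+\beta(x)$, with $\ell$ and $\beta$ linear, a *broken form*.

*Step 1: two uses of the corner.* Let $A(x,s)$ be a linear map and $W_0(x,s)$ a quadratic form on $\mathbb R^n\times\mathbb R^2$. Suppose that $W_0(x,s)\le\psi_w(x)$ on

$$\Gamma:=\{(x,s)\in C\times\mathbb R^2_+:A(x,s)=0,\ s_1s_2=0\}.$$

Substitute $s=(\ell_1(y),\ell_2(y))$, and apply Lemma 2.2 to the product at $(w,0)$ with $P=\|A(x,s)\|^2+s_1s_2$. For $(x,s)\in\Gamma$, evaluate the conclusion at $y=s_1e_1+s_2e_2$. This point lies in $T'\subseteq D'$, so the multiplier of $\Omega'$ contributes a nonpositive term. Hence, for every $\varepsilon>0$, some $\nu\in\Lambda(w)$ satisfies

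$$H_\nu x^2\ge W_0(x,s)-\varepsilon\|(x,s)\|^2\quad\text{on }\Gamma .$$

We use this in two ways.

(i) Take $A=x-s_1d_1-s_2d_2$ and $W_0=\alpha_1s_1^2+\alpha_2s_2^2$. By polyhedral closedness, the lemma holds for $r=2$.

(ii) Take $A=s_1-s_2-\ell(x)$ and $W_0=Wx^2+s_1\beta(x)$, so that $s_1=\ell(x)_+$ on $\Gamma$. If a broken form satisfies $\theta\le\psi_w$ on $C$, then for every $\varepsilon>0$ some $\nu\in\Lambda(w)$ satisfies $H_\nu\ge\theta-\varepsilon I$ on $C$.

*Step 2: the contact set.* Suppose that the lemma fails for some $d_i$ and $\alpha_i$. Separate $\alpha$ from the polyhedron $\{(H_\nu d_i^2)_i:\nu\in\Lambda(w)\}-\mathbb R^r_+$, and discard the indices with zero weight. We obtain weights $\xi_i>0$ with

$$\max_{\nu\in\Lambda(w)}\sum_i\xi_iH_\nu d_i^2<\sum_i\xi_i\alpha_i .$$

Let $\bar H$ be a maximizing form, and set

$$\mathcal R:=\{t(H_\nu-\bar H):t\ge0,\ \nu\in\Lambda(w)\},\qquad Z:=\{d\in C:\psi_w(d)=\bar Hd^2\}.$$

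The cone $\mathcal R$ is polyhedral. The cone $Z$ is closed, since $\psi_w-\bar H$ is nonnegative and lower semicontinuous. At least one of the $d_i$ lies outside $Z$; call it $b$. Every $G\in\mathcal R$ satisfies

$$G\le0\ \text{ on } Z,\qquad\sum_i\xi_iGd_i^2\le0. \tag{8}$$

Statements (i) and (ii) have the following consequences.

(i′) For $x,x'\in C$ with $x\notin Z$, some $G\in\mathcal R$ satisfies $Gx^2>0$ and $G(x')^2\ge0$.

(ii′) If a broken form $\theta$ is nonpositive on $Z$, then for every $\varepsilon>0$ some $G\in\mathcal R$ satisfies $G\ge\theta-\varepsilon I$ on $C$.

The first is immediate. For the second, $\psi_w-\bar H$ is bounded away from zero on the compact set of unit vectors of $C$ where $\theta\ge\varepsilon/2$. Hence $\bar H+t(\theta-\frac\varepsilon2I)\le\psi_w$ on $C$ for small $t>0$. Apply (ii) with error $t\varepsilon/2$ and divide by $t$.

*Step 3: the cone $B:=\operatorname{conv}Z$ is polyhedral, and $Z$ is a union of its faces.* Let $a,z\in Z$ with $a\pm z\in C$. By (8), every $G\in\mathcal R$ satisfies $G(a+z)^2+G(a-z)^2\le0$. Then (i′) shows that $a\pm z\in Z$.

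Let $F\subseteq C$ be a polyhedral cone whose relative interior meets $Z$. Choose a basis $z_1,\dots,z_k\in Z\cap F$ of $U:=\operatorname{span}(Z\cap F)$. By repeated use of the preceding observation, $a+\sum t_iz_i\in Z$ for every $a\in Z\cap\operatorname{ri}F$ and all sufficiently small real $t_i$. Thus $Z\cap\operatorname{ri}F$ is both open and closed in the convex set $U\cap\operatorname{ri}F$. The two sets coincide, and taking closures gives $Z\cap F=U\cap F$.

Applied to the faces of $C$, this shows that $Z$ is a finite union of polyhedral cones. Hence $B$ is polyhedral. Each face of $B$ is generated by elements of $Z$, so the same identity shows that $Z$ contains every face of $B$ whose relative interior it meets.

All the $d_i$ belong to $B$. Indeed, if a linear form $\ell$ is nonpositive on $Z$, then (ii′) with $\theta=\ell_+\ell$ and (8) give $\sum\xi_i\ell(d_i)_+^2\le0$.

*Step 4: a form that contradicts (8).* It suffices to find $G\in\mathcal R$ with $G\ge0$ on $B$ and $Gb^2>0$.

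Let $B_0$ be the lineality space of $B$. Let $\mathcal G$ consist of a basis of $B_0$, the negatives of its elements, and one generator of each extreme ray of $B\cap B_0^\perp$. By Step 3, $Z+B_0=Z$ and $\mathcal G\subseteq Z$. Call $\mathcal I\subseteq\mathcal G$ *good* if some $G\in\mathcal R$ satisfies

$$Gb^2>0,\qquad G(a,z)\ge0\quad\text{for all }a\in\mathcal I,\ z\in\mathcal G. \tag{9}$$

We must show that $\mathcal G$ is good. We use the following criterion: $\mathcal I$ is good if there is a broken form $\theta$ such that $\theta\le0$ on $Z$, $\theta(b)>0$, and $\theta(ta+z)$ is bounded below as $t\to+\infty$ for all $a\in\mathcal I$ and $z\in\mathcal G$.

To prove the criterion, take $G_\varepsilon$ from (ii′). Since $G_\varepsilon\le0$ on $Z$, there is a constant $\gamma$ such that, for large $t$,

$$2tG_\varepsilon(a,z)\ge G_\varepsilon(ta+z)^2\ge-\gamma-\varepsilon\|ta+z\|^2 .$$

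With $t=\varepsilon^{-1/2}$, we get $G_\varepsilon(a,z)\ge-O(\sqrt\varepsilon)$. Also, $G_\varepsilon b^2\ge\theta(b)-O(\varepsilon)$. Polyhedral closedness now gives (9).

Let $\pi$ be the orthogonal projection onto $B_0^\perp$. Then $\pi Z\subseteq Z$ and $\pi b\in B\setminus Z$. By (i′), some $G\in\mathcal R$ satisfies $G(\pi b)^2>0$. The criterion, with $\theta(x)=G(\pi x)^2$, shows that $\mathcal G\cap B_0$ is good.

Now let $\mathcal I\supseteq\mathcal G\cap B_0$ be good, with $G$ as in (9), and let $e\in\mathcal G\setminus\mathcal I$. The face $B_0+\mathbb R_+e$ lies in $Z$, so it does not contain $b$. Subtract from $\langle e,\cdot\rangle/\|e\|^2$ a large multiple of a linear form that is nonnegative on $B$ and exposes this face. We obtain a linear form $\ell$ that vanishes on $B_0$, equals one at $e$, and is negative at $b$ and at the other elements of $\mathcal G\setminus B_0$. Define

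$$\rho(x):=x-\ell(x)_+e,\qquad \theta(x):=G\rho(x)^2=Gx^2+\ell(x)_+\big(\ell(x)Ge^2-2G(e,x)\big).$$

We claim that $\rho(Z)\subseteq Z$. Let $x$ lie in a face $F\subseteq Z$ of $B$, with $\ell(x)>0$. Expanding $x$ in the generators $\mathcal G\cap F$, we see that $e\in F$ and $x=te+y$, with $y\in F$ and $\ell(y)\le0$. Then $\ell(x)\le t$, so $\rho(x)\in F$.

Thus $\theta$ is a broken form with $\theta\le0$ on $Z$ and $\theta(b)=Gb^2>0$. For $z\in\mathcal G$ and large $t$,

$$\rho(ta+z)=\begin{cases}z-\ell(z)e,& a=e,\\ ta+z,& a\in\mathcal I\setminus B_0,\\ ta+\rho(z),& a\in\mathcal I\cap B_0.\end{cases}$$

In the first case, $\theta(ta+z)$ is constant. In the other two it is bounded below, because (9) gives $G(a,\cdot)\ge0$ on $B$. By the criterion, $\mathcal I\cup\{e\}$ is good.

By induction, $\mathcal G$ is good. The corresponding $G$ is nonnegative at every $d_i$ and positive at $b$, which contradicts (8). □
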